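\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\ev}{\mathsf E}
\newcommand{\bX}{\bar X}
\newcommand{\bT}{\bar T}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\Tr}{Tr}

\title{Noise Thresholds for Semidefinite Rigid Registration\\ of Regular Three-Dimensional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

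\begin{document}
\maketitle

\begin{abstract}
The least-squares estimator for registering $M$ overlapping point sets solves a rank-constrained semidefinite program. In simulations, its convex relaxation stays tight up to a critical noise level. We study this level for Gaussian noise of standard deviation $\sigma$ on regular three-dimensional networks, in which patches of bounded size overlap rigidly and fill a ball. We define a number $\sigma_*\ge cM^{-1/3}$ by an eigenvalue problem on the clean network. In the range $\sigma=o(M^{-7/24})$, we prove that the probability of tightness tends to one below $\sigma_*$ and to zero above it. For the cubic lattice network the threshold has order $M^{-1/6}$: at $\sigma=tM^{-1/6}$ with $t$ fixed, the probability of tightness is asymptotically between $1-Ct$ and $C/t$. If the patches in one half of that network are measured twice, the threshold \emph{drops} to order $M^{-1/3}$. The cause is a second-order bias of the estimator. Subtracting this bias, which requires knowledge of the clean network, gives the order $M^{-1/6}$ on every regular network.

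\medskip\noindent\textbf{Keywords} Rigid registration $\cdot$ Semidefinite program $\cdot$ Tightness $\cdot$ Phase transition $\cdot$ Geometric rigidity
\end{abstract}

\section{Introduction}
A large molecule or sensor network is often reconstructed in pieces. Each piece, called a patch, is recovered in its own coordinate system, and the patches are then aligned by rigid transforms. The least-squares alignment problem is nonconvex. Chaudhury, Khoo and Singer \cite{CKS} relaxed it to a semidefinite program and observed that, up to some noise level, the relaxation returns the exact least-squares solution.

Singh and Chaudhury \cite{SC} showed that the same level governs a nonconvex ADMM solver for the unrelaxed problem. With a nondegenerate certificate of tightness, the solver converges locally for every penalty parameter. Without tightness, it has no fixed point when the penalty is small. They proved that the critical level is positive for affinely rigid networks, but their bound does not say where the transition occurs. We address this question for large networks in three dimensions.

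\subsection{Problem Statement}
Let $\bar x_1,\dots,\bar x_N\in\R^3$ be the nodes, covered by patches $P_1,\dots,P_M$. For $k\in P_i$ we observe
\[
x_{k,i}=\bar O_i^\top(\bar x_k-\bar t_i)+\sigma\xi_{k,i},
\]
where $(\bar O_i,\bar t_i)$ is an unknown rigid transform and the $\xi_{k,i}$ are independent standard Gaussian vectors. The noise is isotropic, so in the analysis we may take $\bar O_i=I$.

For a function $f$ on the nodes, let $(Df)_i$ be its restriction to $P_i$ minus its mean on $P_i$. We store points as rows and apply $D$ to each column. The centered local coordinates of patch $i$ form the matrix
\[
X_i=\bX_i+\sigma\Xi_i,\qquad \bX=D\bar x,
\]
where $\Xi_i$ is standard Gaussian among the $|P_i|\times3$ matrices with zero column sums. After the translations are eliminated, the least-squares problem is
\begin{equation}\label{reg}\tag{REG}
\min_{z\in\R^{N\times3},\ U_i\in\mathbb O(3)}\ \sum_{i=1}^M|(Dz)_i-X_iU_i|^2 ,
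\end{equation}
with $|\cdot|$ the Frobenius norm. Regard $X$ as block diagonal and let $\Pi$ be the projector onto $(\operatorname{range}D)^\perp$. Eliminating $z$ leaves $\Tr(\mathbf C\mathbf G)$, where $\mathbf C=X^\top\Pi X$ and $[\mathbf G]_{ij}=U_iU_j^\top$. The convex relaxation drops the condition that $\mathbf G$ has rank three:
\begin{equation}\label{sdp}\tag{C-SDP}
\min\ \Tr(\mathbf C\mathbf G)\quad\text{subject to}\quad \mathbf G\succeq0,\quad[\mathbf G]_{ii}=I_3 .
\end{equation}
It is \emph{tight} if it has a minimizer of rank three. We write $\mathbf C_0=\bX^\top\Pi\bX$ for the clean data matrix.

\subsection{Network Model}
Let $B_L$ be the closed ball of radius $L$ about the origin, and let $c_i$ be the true centroid of $P_i$. Fix $K\ge1$. Two patches are \emph{linked} if they share four nodes that span a tetrahedron of volume at least $1/K$.

\begin{definition}
A network is \emph{regular} of radius $L$ if
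\begin{enumerate}
\item each patch has at most $K$ nodes, diameter at most $K$, and centroid in $B_L$;
\item each unit ball contains the centroids of at most $K$ patches, and each point of $B_L$ is within distance $2$ of a centroid;
\item any two patches with centroids within distance $6$ are joined by a chain of at most $K$ links.
\end{enumerate}
\end{definition}

Thus $M\asymp L^3$. No periodicity is assumed. All limits are taken along sequences of regular networks with $K$ fixed and $L\to\infty$.

The \emph{cubic network} has the patches $i+\{-1,0,1\}^3$ for $i\in\mathbb Z^3\cap B_L$. The \emph{half-doubled network} adds a second, independently measured copy of each patch whose centroid has positive first coordinate. Both are regular with an absolute constant $K$.

\subsection{Contribution}
Our findings, all for Gaussian noise, are as follows.
\begin{enumerate}
\item Every regular network has an explicit critical value $\sigma_*\ge c/L$. In the range $\sigma=o(L^{-7/8})$, the probability of tightness tends to one if $\sigma/\sigma_*$ stays below a constant less than one, and to zero if it stays above a constant greater than one (Theorem~\ref{thm:sharp}).
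\item The value $\sigma_*$ comes from a bias of order $\sigma^2$. Suppose this bias, which depends on the true geometry, is subtracted from the data. Then on every regular network, at $\sigma=tL^{-1/2}$ with $t$ fixed, the probability of tightness is asymptotically between $1-Ct$ and $C/t$ (Theorem~\ref{thm:corr}).
\item The cubic network satisfies the same bounds without any correction. Its threshold has order $L^{-1/2}\asymp M^{-1/6}$ (Theorem~\ref{thm:cubic}).
\item The half-doubled network has $\sigma_*\asymp L^{-1}\asymp M^{-1/3}$ (Theorem~\ref{thm:double}). Thus extra measurements of the same quality can lower the threshold by a power of $M$.
\end{enumerate}

The proofs treat the registered network as an elastic body. Its residuals form an internal stress, and the relaxation fails when this stress makes the body buckle into a fourth dimension. Bending at length $L$ resists a stress of order $L^{-2}$. The random part of the stress averages to $\sigma L^{-3/2}$ over the body, which suggests the scale $L^{-1/2}$. Noise also dilates each region by an amount of order $\sigma^2$ that depends on how the region was measured. Unequal dilations produce a stress that does not average out, which suggests the scale $L^{-1}$.

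Two difficulties arise in making this rigorous. At $\sigma\asymp L^{-1/2}$, the mean stress must be known up to an error of order $\sigma^4$. Moreover, the perturbation of $\mathbf C_0$ is far larger than its spectral gap, so the certificate has to be controlled through cancellations at every length scale.

\subsection{Related Work}
Bandeira, Khoo and Singer \cite{BKS} posed the problem of explaining why such relaxations are tight under random noise. The effect of network rigidity on tightness is raised in \cite{SJC}. Near-optimal answers are known for dense measurements, namely for phase synchronization \cite{BBS,ZB} and for registration in which every patch contains every node \cite{Ling}.

For general networks, the available results are perturbation bounds in terms of a spectral gap \cite{SC,Rosen,MB}. The gap of a regular network has order $L^{-2}$. Inserting typical sizes in \cite[Theorem 2]{SC} gives tightness for $\sigma$ of order $L^{-10}$. The condition in \cite[Corollary 2]{MB}, which concerns synchronization without translations, allows noise of order $L^{-7/2}$ on a cubic grid. Nondegeneracy of alignments and local convergence of gradient descent are studied in \cite{KMC}. None of these works gives matching bounds for sparse three-dimensional networks. By Theorems \ref{thm:cubic} and \ref{thm:double}, the orders of $M$ and of the gap do not determine the order of the threshold.

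We borrow several ideas. Positive semidefinite stress matrices as certificates against motion in higher dimensions go back to Connelly \cite{Con}. Buckling under random internal stress appears in the physics of disordered membranes \cite{NR}, and the half-doubled network resembles a bimetallic strip \cite{Tim}. Second-order bias in nonlinear least squares is classical \cite{Box}. The main outside tools are geometric rigidity \cite{FJM} and elliptic regularity \cite{ADN}.

\subsection{Organization}
Section~\ref{sec:main} states and proves the theorems. Section~\ref{sec:concl} gives the consequences for ADMM and the remaining questions. The proofs of the technical lemmas are in the Appendix.

\section{Tightness Analysis}\label{sec:main}
We first express tightness as the nonnegativity of a quadratic form. We then construct a stationary point, estimate the form there, and show that the point is the global optimum. The theorems follow in the last three subsections.

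\subsection{Notations and Preliminaries}
Constants $c,C>0$ depend only on $K$, and $L$ is large. For an array indexed by patches or nodes, $\|a\|_s=(\sum_i|a_i|^s)^{1/s}$ and $\|a\|=\|a\|_2$. Products of arrays are taken patch by patch, and $p^\top Tp$ means $\sum_ip_i^\top T_ip_i$. For a vector field $F$ we put $[\nabla F]_{ab}=\partial_aF_b$. We use Gaussian concentration: a $\lambda$-Lipschitz function $\Psi$ of $\Xi$ satisfies $\Pr(|\Psi-\E\Psi|>s)\le2e^{-s^2/2\lambda^2}$.

A \emph{pair} $\phi=(f,p)$ consists of a number $f_k$ at each node and a vector $p_i\in\R^3$ on each patch. Its \emph{misfit} is
\[
h=Df-\bX p,\qquad\text{so that}\qquad\min_f\|h\|^2=p^\top\mathbf C_0p .
\]
Let $\bar f_i$ be the mean of $f$ on $P_i$, and put $a_i(x)=\bar f_i+p_i\cdot(x-c_i)$. The entries of $h_i$ are then $f_k-a_i(\bar x_k)$. An affine function $a$ defines the \emph{affine pair} $(a(\bar x_k),\nabla a)$, whose misfit is zero. We also use pairs with three columns, in which $p_i$ is a $3\times3$ matrix. Quadratic forms are then summed over the columns.

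\begin{lemma}\label{lem:rigid}
For a pair on a regular network, put $H_i=\max\{|h_j|:|c_j-c_i|\le C\}$, so that $\|H\|_s\le C\|h\|_s$.
\begin{enumerate}
\item[(a)] If $|c_i-c_j|\le2K+6$, then $|p_i-p_j|\le CH_i$. There is a smooth function $F$ on $B_L$ with $|F-a_i|+|\nabla F-p_i|+|\nabla^2F|\le CH_i$ within distance $3$ of each $c_i$.
\item[(b)] If $\sum p_i=0$, then $\|p\|_6\le C\|h\|$ and $\|p\|_4\le CL^{1/4}\|h\|$. If $\sum f_k=0$, then $\|f\|_6+L^{-1}\|f\|\le C\|Df\|$ and $\|f\|_\infty\le CL^{1/4}\|Df\|_4$.
\item[(c)] If the $p_i$ are skew-symmetric and $\sum p_i=0$, then $\|p\|+\|Df\|\le C\|h\|$.
\item[(d)] If the $p_i$ are orthogonal, then for some $R\in\mathbb O(3)$,
\[
\|p-R\|^2\le C\min\{\|h\|^2+\|h\|^3,\ L\|h\|^2\}.
\]
\end{enumerate}
\end{lemma}

\subsection{Duality}
Let $(z,U)$ be feasible for \ref{reg}, and write $z=\bar x+u$ and $Z=Dz$. Define the \emph{residual} and the \emph{stress} by
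\[
r_i=Z_i-X_iU_i,\qquad T_i=Z_i^\top r_i .
\]
The point is stationary exactly when $D^\top r=0$ and every $T_i$ is symmetric. In that case $\sum_iT_i=z^\top D^\top r=0$.

For each node $k$, fix a patch $i(k)$ containing it. We transfer a pair to the registered geometry by setting
\[
\hat f_k=f_k+u_k\cdot p_{i(k)},\qquad\hat h=D\hat f-Zp=h+\Gamma(u,p).
\]
Here $\Gamma(u,p)_i$ is obtained by centering the numbers $u_k\cdot(p_{i(k)}-p_i)$, $k\in P_i$. It is bilinear, and
\begin{equation}\label{eq:gamma}
|\Gamma(u,p)_i|\le CH_i\max_{k\in P_i}|u_k| .
\end{equation}
Define
\[
\cB(\phi,\phi')=p^\top Tp'+\ip{rp,\hat h'}+\ip{rp',\hat h},\qquad
\cQ(\phi,\phi')=\ip{\hat h,\hat h'}+\cB(\phi,\phi').
\]
We abbreviate $\cB(\phi,\phi)$ to $\cB(\phi)$, and likewise for other forms.

\begin{lemma}\label{lem:dual}
Suppose $(z,U)$ is stationary.
\begin{enumerate}
\item[(a)] $\cB$ and $\cQ$ are symmetric and vanish if either argument is affine.
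\item[(b)] For feasible $(z',U')$, the objective at $(z',U')$ minus the objective at $(z,U)$ equals $\cQ(\phi)$, where $\hat f=z'$ and $p_i=U_i^\top U_i'$.
\item[(c)] If $(z,U)$ is globally optimal, then \ref{sdp} is tight if and only if $\cQ\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\phi$ is affine, then $\hat h=0$ and $p$ is constant. Hence $\ip{rp,D\hat f'}=0$ and $\ip{rp,\hat h'}=-p^\top Tp'$, which proves (a).

Let $\Lambda$ be block diagonal with $\Lambda_i=X_i^\top r_iU_i^\top$, and put $v_i=U_ip_i$. Since $U_i^\top\Lambda_iU_i=T_i-r_i^\top r_i$ and $D\hat f-Xv=\hat h+rp$,
\[
\cQ(\phi)=\|D\hat f-Xv\|^2+v^\top\Lambda v .
\]
Now (b) follows from $\Tr\Lambda=-\|r\|^2$. Also, $\min_f\cQ(\phi)=v^\top\mathbf Sv$, where $\mathbf S=\mathbf C+\Lambda$ satisfies $\mathbf SU=0$. For optimal $U$, tightness means that $UU^\top$ solves \ref{sdp}. By the KKT conditions \cite[Lemma 2 and Proposition 2]{SC}, this holds exactly when $\mathbf S\succeq0$.
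\end{proof}

\subsection{Bias of the Estimator}
Write $U_i=e^{\theta_i}$ with $\theta_i$ skew-symmetric, and normalize $\sum u_k=0$. For $w=(Du,\theta)$ put
\[
\cA w=Du-\bX\theta .
\]
Let $\W$ be the space of such $w$ with $\sum\theta_i=0$. By Lemma~\ref{lem:rigid}(c), $\|\cA w\|\ge c\|w\|$ on $\W$. The map $\cA$ vanishes on the infinitesimal rotations $(\bX\theta_0,\theta_0)$ with constant $\theta_0$, so restricting it to $\W$ does not change its range. Let $\cP$ be the projector onto $(\cA\W)^\perp$.

Let $w^1=(Du^1,\theta^1)$ minimize $\|\cA w-\Xi\|$ over $\W$. This is the linearized estimator. The mean of $X_ie^{\sigma\theta^1_i}$ is $\bX_i+\sigma^2q_i+O(\sigma^4)$, where
\begin{equation}\label{eq:q}
q_i=\E\big[\Xi_i\theta_i^1+\tfrac12\bX_i(\theta_i^1)^2\big].
\end{equation}
We call $q$ the \emph{bias}. It satisfies $|q_i|\le C$. It involves only second moments of a linear function of $\Xi$, so it is computed from the clean network by linear algebra. Define $m\in\W$ and the \emph{bias stress} $\bT$ by
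\begin{equation}\label{eq:T}
\cA m=q-\cP q,\qquad\bT_i=-\bX_i^\top(\cP q)_i .
\end{equation}
Each $\bT_i$ is symmetric, because $\cP q\perp\bX\theta$ for all skew $\theta$. Also $\|m\|+\|\bT\|\le CL^{3/2}$.

\begin{definition}
The \emph{critical value} $\sigma_*\in(0,\infty]$ is the supremum of all $\sigma\ge0$ such that $p^\top(\mathbf C_0+\sigma^2\bT)p\ge0$ whenever $\sum_ip_i=0$.
\end{definition}

We treat the original and the bias-corrected data together, by writing
\[
X=\bX+\eta,\qquad\eta=\sigma\Xi-\sigma^2b,\qquad b\in\{0,q\}.
\]
For corrected data ($b=q$), we replace $q$ by $q-b$ in \eqref{eq:T}, so that $m=0$ and $\bT=0$. Errors are measured by
\[
\nu=\sigma^2(M^{1/4}+\|m\|_4),\qquad\varepsilon=(\nu L^{1/4})^{1/2}\ge c\sigma L^{1/2}.
\]

\begin{lemma}\label{lem:expand}
Suppose $\nu\le1$. There are $C\sigma$-Lipschitz maps from $\Xi$ to arrays $w=(Du,\theta)\in\W$, $r$ and $T$, with $\|r\|_\infty+\|T\|_\infty\le C$, such that
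\[
\|\E w\|_4+\|\E r\|_4\le C\nu,\qquad\|\E T-\sigma^2\bT\|\le C\nu^2 .
\]
Let $\gamma\le c$. On the set where $\|(w,\eta)\|_\infty\le\gamma$, the point $(\bar x+u,e^\theta)$ is stationary with residual $r$ and stress $T$, and $w-\sigma w^1$ is $C\gamma\sigma$-Lipschitz.
\end{lemma}

\subsection{The Certificate at the Optimum}
The next lemma passes from fixed pairs to all pairs. It uses the cancellation in Lemma~\ref{lem:dual}(a) at each length scale.

\begin{lemma}\label{lem:multi}
Let $\cR$ be a random symmetric bilinear form on pairs. Suppose it vanishes if an argument is affine, or if the supports of the arguments are more than $C$ apart. Suppose also that
\[
(\E|\cR(\phi,\phi')|^{12})^{1/12}\le\lambda\ell^{1/2}\qquad(1\le\ell\le CL)
\]
for all deterministic pairs that are supported in a ball of radius $\ell$ and each satisfy $\|h\|+\|p\|_6\le1$. Then there are random variables $\beta_\ell\ge0$, for $\ell=1,2,4,\ldots<2L$, with $\E\beta_\ell\le C\lambda(\ell L)^{1/4}$ and
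\[
|\cR(\phi)|\le\sum_\ell\beta_\ell\min\big\{\|h\|^2,\ \ell^{-2}(\|h\|^2+\|p\|^2)\big\}\quad\text{for all }\phi .
\]
\end{lemma}

In the rest of the analysis we assume, for some fixed $A$, that
\begin{equation}\label{eq:A}
\varepsilon\le A,\qquad\sigma^2\|\bT\|\le A .
\end{equation}
Constants $c_A,C_A$ may depend on $A$. Note that $\nu\le A^2L^{-1/4}$ and $\sigma\le C_AL^{-1/2}$. With $\gamma=L^{-1/5}$, define the event
\[
\ev=\{\|(w,\eta)\|_\infty\le\gamma,\ \|u-\E u\|_\infty\le\gamma\}.
\]
By Lemmas \ref{lem:rigid}(b) and \ref{lem:expand}, each $u_k$ is $C\sigma$-Lipschitz and $\|\E u\|_\infty\le C\varepsilon^2$. Concentration gives $\Pr(\ev^c)\le CL^3e^{-c\gamma^2/\sigma^2}$, which is eventually smaller than any fixed power of $\sigma/L$.

\begin{proposition}\label{prop:cert}
Assume \eqref{eq:A}, and consider the point given by Lemma~\ref{lem:expand}.
\begin{enumerate}
\item[(a)] There is a random variable $\Upsilon\ge0$ with $\E\Upsilon\le C_A\varepsilon+o(1)$ such that, on $\ev$,
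\[
\big|\cQ(\phi)-\|h\|^2-\sigma^2p^\top\bT p\big|\le\Upsilon\|h\|^2\quad\text{whenever }\textstyle\sum p_i=0 .
\]
\item[(b)] With probability tending to one, this point is the global optimum of \ref{reg}, unique up to a global rigid transform.
\end{enumerate}
\end{proposition}

\begin{proof}
Define $\cB$ for all $\Xi$ by using the arrays of Lemma~\ref{lem:expand}. Write $\cB=\cB^0+\cB^1$, where $\cB^0$ has $\E u$ in place of $u$. By \eqref{eq:gamma} and concentration,
\begin{equation}\label{eq:B1}
(\E|\cB^1(\phi,\phi')|^{12})^{1/12}\le C\sigma\sum_i(\sigma+|\E r_i|)(|p_i|H_i'+|p_i'|H_i).
\end{equation}
The form $\cB^0$ is linear in $(T,r)$ with deterministic coefficients. Lemma~\ref{lem:expand}, \eqref{eq:B1} and H\"older's inequality therefore give
\begin{equation}\label{eq:mean}
|\E\cB(\phi)-\sigma^2p^\top\bT p|\le C_A\big(\nu^2\|p\|_4^2+\nu\|p\|_4\|h\|\big).
\end{equation}

Now take $\phi,\phi'$ as in Lemma~\ref{lem:multi}. Then $\|p\|_\infty\le1$, $\|p\|_4\le C\ell^{1/4}$ and $\|p\|\le C\ell$, and similarly for $p'$. The coefficient vector of $\cB^0(\phi,\phi')$ has norm at most $\|p\|_4\|p'\|_4+C_A\le C_A\ell^{1/2}$. The right side of \eqref{eq:B1} is at most $C(\sigma^2\ell+\sigma\nu\ell^{1/4})\le C_A\sigma\ell^{1/2}$. Hence $\cB-\E\cB$ satisfies the moment condition of Lemma~\ref{lem:multi} with $\lambda=C_A\sigma$.

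The arrays $r,T$ are bounded, the moments of $\|u\|_\infty$ grow at most polynomially in $L$, and $\Pr(\ev^c)$ is smaller than any power of $\sigma/L$. So the moment condition and \eqref{eq:mean} remain true with $1_\ev\cB$ in place of $\cB$. By Lemma~\ref{lem:dual}(a), we may apply Lemma~\ref{lem:multi} to $\cR=1_\ev\cB-\E[1_\ev\cB]$.

(a) We have $|\cR(\phi)|\le\|h\|^2\sum\beta_\ell$ and $\E\sum\beta_\ell\le C_A\sigma L^{1/2}\le C_A\varepsilon$. If $\sum p_i=0$, Lemma~\ref{lem:rigid}(b) bounds the right side of \eqref{eq:mean} by $C_A\varepsilon^2\|h\|^2$. Finally, $\|\hat h-h\|\le C(\varepsilon^2+\gamma)\|h\|$ on $\ev$. These three estimates prove (a).

(b) Work on $\ev$, and suppose the objective at $(z',U')$ is no larger than at our point. The pair in Lemma~\ref{lem:dual}(b) then has $\cQ(\phi)\le0$. Subtract an affine pair whose gradient is the matrix $R$ of Lemma~\ref{lem:rigid}(d). This leaves $h$ and $\cQ$ unchanged, and gives
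\begin{equation}\label{eq:p}
\|p\|_\infty\le C,\qquad\|p\|^2\le C\min\{\|h\|^2+\|h\|^3,\ L\|h\|^2\}.
\end{equation}
Since $\|Du\|_\infty\le\gamma$, the tetrahedra shared by linked patches remain nondegenerate in the configuration $z$. Thus $|p_i-p_j|\le C(|\hat h_i|+|\hat h_j|)$ for linked patches. It follows that $\|\Gamma(u,p)\|\le C_A\|\hat h\|$, and so
\begin{equation}\label{eq:coer}
c_A\|h\|^2\le\|\hat h\|^2\le|\cB(\phi)| .
\end{equation}

By \eqref{eq:p}, $|\cR(\phi)|\le C\|h\|^2\sum\beta_\ell\min\{1,L/\ell^2\}$. The last sum has mean at most $C_A\sigma L^{3/8}\le C_AL^{-1/8}$. With probability tending to one, $\cR(\phi)$ can therefore be absorbed in the left side of \eqref{eq:coer}. Then \eqref{eq:A} and \eqref{eq:mean} yield
\[
\|h\|^2\le C_A(\|p\|_4^2+\|p\|_4\|h\|).
\]
But \eqref{eq:p} gives $\|p\|_4\le C(1+\|h\|^{3/4})$. Hence $\|h\|\le C_A$, and then $\|p\|\le C_A\|h\|$. Since $\|r\|_\infty+\|T\|_\infty\le C\gamma$ on $\ev$, we obtain $|\cB(\phi)|\le C_A\gamma\|h\|^2$. By \eqref{eq:coer}, $h=0$. Thus $U_i^\top U_i'$ is constant, and $z'$ is a rigid transform of $z$.
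\end{proof}

\subsection{Phase Transition at the Critical Value}

\begin{theorem}\label{thm:sharp}
Every regular network has $\sigma_*\ge c/L$. Consider a sequence of regular networks with the original data and $\sigma=o(L^{-7/8})$. Then
\[
\Pr(\ref{sdp}\text{ is tight})\longrightarrow
\begin{cases}1&\text{if }\limsup\sigma/\sigma_*<1,\\0&\text{if }\liminf\sigma/\sigma_*>1.\end{cases}
\]
\end{theorem}
\begin{proof}
If $\sum p_i=0$, then $|p^\top\bT p|\le\|\bT\|\|p\|_4^2\le CL^2\,p^\top\mathbf C_0p$. This gives $\sigma_*\ge c/L$.

Since $\|m\|_4\le\|m\|\le CL^{3/2}$, we have $\varepsilon^2\le C\sigma^2L^{7/4}\to0$. Also $\sigma^2\|\bT\|\to0$. So Proposition~\ref{prop:cert} applies and $\Upsilon\to0$ in probability. Outside an event of vanishing probability, tightness is equivalent to $\cQ\ge0$, by Lemma~\ref{lem:dual}(c). By Lemma~\ref{lem:dual}(a), it suffices to test pairs with $\sum p_i=0$. For these,
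\begin{equation}\label{eq:lower}
\cQ(\phi)\ge(1-\sigma^2/\sigma_*^2-\Upsilon)\|h\|^2 ,
\end{equation}
which proves the first case. In the second case $\sigma_*$ is finite. Choose $p\ne0$ with $\sum p_i=0$ and $p^\top(\mathbf C_0+\sigma_*^2\bT)p=0$, and choose $f$ to minimize $\|h\|$. Then $h\neq0$ and $\cQ(\phi)\le(1-\sigma^2/\sigma_*^2+\Upsilon)\|h\|^2$, which is negative with probability tending to one.
\end{proof}

\subsection{Failure Caused by Fluctuations}
We next show that, even when the bias stress is small, the random part of the stress ends tightness at the scale $L^{-1/2}$.

\begin{proposition}\label{prop:fail}
Assume \eqref{eq:A}, and let $\sigma=tL^{-1/2}$ with $t>0$ fixed. Then \ref{sdp} is tight with probability at most $C/t+o(1)$, where $C$ does not depend on $A$.
\end{proposition}
\begin{proof}
We show that tightness confines a nearly Gaussian quantity to a short interval. Work on $\ev$, and let $L\tau_i$ be the centroid of $z$ on $P_i$. A smooth function $g$ defines a pair through $\hat f_k=g(z_k)$ and $p_i=\nabla g(L\tau_i)$.

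Take $g(x)=Le^{\mathrm ix_a/L}$, and let $\omega_i$ be the value of $e^{\mathrm ix_a/L}$ at $L\tau_i$. Then $p_i=\mathrm i\omega_ie_a$. Taylor's formula gives $\hat h_i=\omega_i(L^{-1}v_i+O(L^{-2}))$ with $v_i$ real and bounded. Hence $|\hat h_i|^2$ and $\operatorname{Re}\ip{\hat h_i,r_ip_i}$ are both $O(L^{-2})$. Since $\sum T_i=0$,
\[
\cQ(\operatorname{Re}g)+\cQ(\operatorname{Im}g)\le CML^{-2}\le CL .
\]
Put $\Psi=\cQ\big(L\cos(x_1/L),L\cos(x_2/L)\big)$. If $\cQ\ge0$, the Cauchy--Schwarz inequality gives $|\Psi|\le CL$.

Let $\varphi(x)=\sin x_1\sin x_2$ and $y=(w,\eta)$. Then
\[
\Psi=\sum_i\varphi(\tau_i)[T_i]_{12}+L^{-1}\sum_i\Psi_i(y_i,\tau_i),
\]
where the functions $\Psi_i$ have uniformly bounded first derivatives. On $\ev$ we have $|y_i|\le\gamma$ and $|\tau_i-c_i/L|\le C_A/L$. The array $\tau$ is $C\sigma$-Lipschitz by Lemma~\ref{lem:rigid}(b). The linear part of $T_i$ is $\bX_i^\top(\cA w-\eta)_i$, and $\cA w^1-\Xi=-\cP\Xi$. Put $J_i=\varphi(c_i/L)e_1e_2^\top$. These facts and the last assertion of Lemma~\ref{lem:expand} show that
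\[
\Psi+\sigma\ip{\bX J,\cP\Xi}
\]
is $C_A\gamma\sigma\sqrt M$-Lipschitz on $\ev$. Extend it to all $\Xi$ with the same Lipschitz constant, which is $o(L)$. By concentration, it lies within $o(L)$ of a constant with probability tending to one. So, outside an event of vanishing probability, tightness confines the Gaussian variable $\sigma\ip{\bX J,\cP\Xi}$ to a fixed interval of length $CL$.

It remains to show that $\|\cP\bX J\|\ge cL^{3/2}$, since this variable then has standard deviation at least $ctL$. The array $-\cP\bX J$ is the misfit $h$ of some pair $(f,J+\theta)$ with $\theta$ skew. The function $F$ of Lemma~\ref{lem:rigid}(a) satisfies
\[
\big\|\sym\big(\nabla F-\varphi(x/L)e_1e_2^\top\big)\big\|_{L^2(B_L)}\le C\|h\|+CL^{1/2}.
\]
Choose a smooth nonzero $\psi\ge0$ supported inside $B_1$. Let $\Sigma_{11}=\partial_2^2\psi$, $\Sigma_{22}=\partial_1^2\psi$ and $\Sigma_{12}=\Sigma_{21}=-\partial_1\partial_2\psi$, with all other entries zero. The field $\Sigma(x/L)$ is symmetric and divergence free, so it is orthogonal to $\nabla F$. Pairing the last display with it gives
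\[
L^3\int\psi\cos x_1\cos x_2\,dx\le CL^{3/2}(\|h\|+L^{1/2}).
\]
The integral is positive, so $\|h\|\ge cL^{3/2}$.
\end{proof}

\begin{theorem}\label{thm:corr}
Consider any sequence of regular networks with the corrected data $X_i=\bX_i+\sigma\Xi_i-\sigma^2q_i$. For each fixed $t>0$,
\begin{equation}\label{eq:two}
\begin{aligned}
\liminf\Pr(\ref{sdp}\text{ is tight})&\ge1-Ct&&\text{if }\sigma\le tL^{-1/2},\\
\limsup\Pr(\ref{sdp}\text{ is tight})&\le C/t&&\text{if }\sigma=tL^{-1/2}.
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Here $m=0$ and $\bT=0$, so $\varepsilon\le Ct$ and \eqref{eq:A} holds. The second bound is Proposition~\ref{prop:fail}. For the first, we may assume that $t$ is small and take $A=1$. Proposition~\ref{prop:cert} gives $\cQ(\phi)\ge(1-\Upsilon)\|h\|^2$. By Markov's inequality, $\Pr(\Upsilon\ge1/2)\le Ct+o(1)$.
\end{proof}

\subsection{The Cubic and Half-Doubled Networks}
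We return to the original data. In these two networks all $\bX_i$ equal one matrix $\bX_0$, and $\bX_0^\top\bX_0=18I$. By the \emph{$k$-fold lattice} we mean the infinite cubic network with $k$ copies of each patch. On it the bias acts as a uniform dilation, whose size depends on $k$.

\begin{lemma}\label{lem:bulk}
There are matrices $q^{(1)},q^{(2)}$ and numbers $\alpha_1<\alpha_2$, with $\bX_0^\top q^{(k)}=18\alpha_kI$, that have the following property. If the cubic or half-doubled network agrees with the $k$-fold lattice within distance $\delta\ge1$ of $c_i$, then $|q_i-q^{(k)}|\le C\delta^{-3/2}$.
\end{lemma}

A uniform dilation causes no stress. In the cubic network the bias stress therefore comes from the surface alone.

\begin{lemma}\label{lem:surface}
The cubic network satisfies $\|\bT\|\le CL$, $\sigma_*\ge cL^{-1/2}$ and $\|m\|_4\le CL^{3/4}$.
\end{lemma}

\begin{theorem}\label{thm:cubic}
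The cubic network with the original data satisfies \eqref{eq:two} for each fixed $t>0$.
\end{theorem}
\begin{proof}
For $\sigma\le tL^{-1/2}$, Lemma~\ref{lem:surface} bounds each of $\varepsilon^2$, $\sigma^2\|\bT\|$ and $\sigma^2/\sigma_*^2$ by $Ct^2$. So \eqref{eq:A} holds, and Proposition~\ref{prop:fail} gives the second bound. For small $t$, \eqref{eq:lower} gives $\cQ(\phi)\ge(\frac12-\Upsilon)\|h\|^2$. The first bound follows from Markov's inequality as before.
\end{proof}

\begin{theorem}\label{thm:double}
For large $L$, the half-doubled network satisfies $c/L\le\sigma_*\le C/L$. In particular, if $2C/L\le\sigma=o(L^{-7/8})$, the probability of tightness tends to zero for the half-doubled network and to one for the cubic network.
\end{theorem}
\begin{proof}
By Theorems \ref{thm:sharp} and \ref{thm:cubic}, we only need $\sigma_*\le C/L$. It suffices to show that every sequence $L\to\infty$ has a subsequence on which $L\sigma_*$ is bounded.

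Write $m=(Du,\theta)$, and let $\tilde u$ be the trilinear interpolant of $u$. The functions $\tilde u(Lx)/L$ are bounded in $H^1(B_1)$, so a subsequence converges weakly to some $u^*$. Since $\bT_i$ is symmetric, $\bT_i=\sym\bX_0^\top((Du)_i-q_i)$. Row $a$ of $\bX_0^\top(Du)_i$ is the sum of the differences of $u$ along the $18$ edges of $P_i$ in direction $a$. With Lemma~\ref{lem:bulk}, this gives, for every smooth matrix field $\Sigma$,
\begin{equation}\label{eq:weak}
L^{-3}\sum_i\ip{\bT_i,\Sigma(c_i/L)}\to\int_{B_1}\ip{T^*,\Sigma},\qquad T^*=18k(\sym\nabla u^*-\alpha_kI).
\end{equation}
Here $k=2$ on $\{x_1>0\}$ and $k=1$ elsewhere. The $O(L^2)$ patches next to the surface or the interface contribute only $O(L^{5/2})$ to the sum.

If $T^*$ were zero, $u^*$ would equal $\alpha_kx$ plus an infinitesimal rigid motion on each half. The two traces on $\{x_1=0\}$ could not agree, because $\alpha_1\ne\alpha_2$. Thus $T^*\ne0$.

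Next, $\cP q$ is orthogonal to $D(Lv(\bar x/L))$ for every smooth vector field $v$. Taylor's formula and \eqref{eq:weak} give $\int\ip{T^*,\nabla v}=0$. In particular $\int T^*=0$, so $T^*$ is not positive semidefinite almost everywhere. Hence $\int\chi^2\,n^\top T^*n<0$ for some smooth $\chi$ and some vector $n$. For a large fixed $\kappa$, the function $g=\chi\cos(\kappa\,n\cdot x)$ then satisfies
\[
\int\nabla g^\top T^*\nabla g<0 .
\]
This integral is unchanged if a constant vector is added to $\nabla g$, again because $\int\ip{T^*,\nabla v}=0$.

Take $f_k=Lg(\bar x_k/L)$ and $p_i=\nabla g(c_i/L)$, and subtract an affine pair so that $\sum p_i=0$. Then $\|h\|^2=O(L)$, while $L^{-3}p^\top\bT p$ has a negative limit. Therefore $\sigma_*^2=O(L^{-2})$ along the subsequence.
\end{proof}

\section{Conclusion}\label{sec:concl}
On regular three-dimensional networks with Gaussian noise, we found two causes for the loss of tightness. Uneven bias gives a sharp transition at a computable level, which can be as low as order $M^{-1/3}$. On the cubic network, and on any regular network once the bias is removed, fluctuations give a transition of order $M^{-1/6}$.

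These results also locate the two regimes of the ADMM solver in \cite{SC}. Wherever we proved tightness, we proved $\cQ(\phi)>0$ for $h\ne0$, so the certificate $\mathbf S$ has nullity three. This is the property used in the proof of \cite[Theorem 3]{SC}, so the solver converges locally to the optimum for every penalty. Wherever we proved failure, the argument of \cite[Section 2.6]{SC} rules out fixed points for small penalties.

Three questions remain. We proved failure only in the stated ranges above the threshold, and not for all larger noise levels. For general uncorrected networks, Theorem~\ref{thm:sharp} stops at $o(L^{-7/8})$, although we expect the threshold always to have order $\min\{\sigma_*,L^{-1/2}\}$. Finally, the correction in Theorem~\ref{thm:corr} uses the true geometry, and we have not analyzed a version estimated from the data.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:rigid}}
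(a) For linked patches, $|a_i-a_j|\le|h_i|+|h_j|$ at the vertices of a nondegenerate tetrahedron. Hence $|(a_i-a_j)(c_i)|+|p_i-p_j|\le C(|h_i|+|h_j|)$. Following the segment from $c_i$ to $c_j$ shows that patches at bounded distance are joined by a chain of bounded length. For such patches the same quantity is at most $CH_i$.

Choose a smooth partition of unity $(\psi_i)$ on $B_L$, with bounded first and second derivatives, such that $\psi_i$ is supported within distance $3$ of $c_i$. Put $F=\sum\psi_ja_j$. The bounds follow from $F-a_i=\sum_j\psi_j(a_j-a_i)$.

(b), (c) The sets $B(c_i,3)\cap B_L$ cover $B_L$, have bounded overlap, and have volume of order one. Also $\|H\|_s\le\|H\|$ for $s\ge2$. So (a) transfers inequalities for $F$ to the network. The bounds on $p$ in (b) are the Sobolev--Poincar\'e and H\"older inequalities for $\nabla F$. The bounds on $f$ are the Sobolev--Poincar\'e and Morrey inequalities, applied to the pair $(f,0)$. In (c) we have $\|\sym\nabla F\|_{L^2}\le C\|h\|$, and Korn's inequality applies.

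(d) Orthogonal matrices of opposite determinant are at distance at least $2$. Hence $\Theta=\sum\psi_j\det p_j$ equals $\det p_i$ on $B(c_i,3)\cap B_L$, except for $n\le C\|h\|^2$ patches. Thus $\|\nabla\Theta\|_{L^1}\le Cn$. By the Sobolev--Poincar\'e inequality from $W^{1,1}$ to $L^{3/2}$, all but $C(n+n^{3/2})$ patches have the same determinant. After a global reflection, we may assume that it is $+1$.

The rigidity theorem of \cite{FJM} states that
\[
\min_{R\in\mathbb{SO}(3)}\int_{B_L}|\nabla F-R|^2\le C\int_{B_L}\operatorname{dist}^2(\nabla F,\mathbb{SO}(3)),
\]
with $C$ independent of $L$. This gives $\|p-R\|^2\le C(\|h\|^2+\|h\|^3)$. Also $\|p-R\|^2\le CL^3$, and $\min\{\|h\|^3,L^3\}\le L\|h\|^2$.

\subsection{Proof of Lemma~\ref{lem:expand}}
\emph{Construction.} Regard $\cA$ as the patchwise map $(Y_i,\theta_i)\mapsto Y_i-\bX_i\theta_i$. For an array $s$, define $\cG s\in\W$ by
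\[
\ip{\cA\cG s,\cA w}=\ip{s,w}\quad\text{for all }w\in\W .
\]
Then $\|\cG\|\le C$ and $w^1=\cG\cA^\top\Xi$. Put $y=(w,\eta)$. The residual and the stress of patch $i$ are smooth functions of $y_i$, and
\begin{equation}\label{eq:rexp}
r_i=(\cA w-\eta)_i-\big(\eta_i\theta_i+\tfrac12\bX_i\theta_i^2\big)+O(|y_i|^3).
\end{equation}
Let $\cN_i(y_i)=\frac12\nabla_{w_i}\big(|(\cA w-\eta)_i|^2-|r_i|^2\big)$, which is $O(|y_i|^2)$. Stationarity on $\W$ means
\begin{equation}\label{eq:fix}
w=\cG\big(\cA^\top\eta+\cN(y)\big).
\end{equation}

Multiply $\cN_i,r_i,T_i$ by a smooth cutoff that equals one for $|y_i|\le\delta_0$ and zero for $|y_i|\ge2\delta_0$. Then $|\nabla\cN_i|\le C_1\min\{|y_i|,\delta_0\}$, with $C_1$ independent of $\delta_0$. Fix $\delta_0$ so that $8C_1\delta_0\|\cG\|\le1$. Now \eqref{eq:fix} is a contraction, and its solution is $C\sigma$-Lipschitz in $\Xi$. On the set $\|y\|_\infty\le\gamma$, the array $\cN(y)$ is $C\gamma\sigma$-Lipschitz, and hence so is $w-\sigma w^1$.

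On that set the cutoff is inactive, so $w$ is stationary on $\W$. A global rotation with skew generator $\theta_0$ preserves the objective and changes $\sum\theta_i$ at the rate $M(\theta_0+O(\gamma|\theta_0|))$. These three directions complement $\W$, so the point is stationary for \ref{reg}.

\emph{Second-order term.} Let $y^1=(w^1,\Xi)$, and let a superscript $(2)$ denote the quadratic Taylor term of a function. Put
\[
w^2=\cG\big(\cN^{(2)}(y^1)-\cA^\top b\big),\qquad y^2=(w^2,-b).
\]
The array $r^1=\cA w^1-\Xi=-\cP\Xi$ is independent of $w^1$. By \eqref{eq:rexp}, for $w'=(Y',\theta')$,
\[
\ip{\cN^{(2)}(y^1),w'}=\ip{\Xi\theta^1+\tfrac12\bX(\theta^1)^2,\cA w'}+\ip{r^1,\Xi\theta'+\tfrac12\bX(\theta^1\theta'+\theta'\theta^1)} .
\]
The last inner product has mean zero, by independence and because $\E\,\Xi_i^\top r_i^1=-\E\,(r_i^1)^\top r_i^1$ is symmetric. Hence $\E w^2=\cG\cA^\top(q-b)=m$.

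The covariance of $y^1$ has bounded operator norm. Up to a constant, each entry of $w^2$ is a quadratic form in $y^1$ whose matrix has bounded Frobenius norm. Its centered moments of each order are therefore bounded.

\emph{Remainder.} Put $\hat y=\sigma y^1+\sigma^2y^2$ and $\zeta=y-\hat y$. The $\eta$-component of $\zeta$ is zero. Taylor's formula gives
\[
\cN(\hat y)=\sigma^2\cN^{(2)}(y^1)+\sigma^3n^3+\sigma^4n^4 ,
\]
where $n^3$ is odd in $\Xi$ and
\[
|n^3_i|\le C(|y_i^1|^3+|y_i^1||y_i^2|),\qquad|n^4_i|\le C(|y_i^1|^4+|y_i^2|^2).
\]
Thus $\E n^3=0$, $\E\|n^3\|^2\le C(M+\|m\|^2)\le CM$, and $\sigma^8\E\|n^4\|^2\le C\nu^4$. From \eqref{eq:fix},
\begin{equation}\label{eq:zeta}
\zeta=\cG\big(\cN(y)-\cN(\hat y)+\sigma^3n^3+\sigma^4n^4\big).
\end{equation}
The contraction property gives $(\E\|\zeta\|^2)^{1/2}\le C(\sigma^3\sqrt M+\nu^2)\le C\nu^2/\sigma$.

The mean of $\zeta$ is smaller by a factor $\sigma$. Indeed, on each patch,
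\begin{align*}
|\cN_i(y_i)-\cN_i(\hat y_i)|&\le C_1|\zeta_i|\min\{\sigma|y_i^1|+\sigma^2|y_i^2|+|\zeta_i|,\ \delta_0\}\\
&\le C_1\big(\sigma|y_i^1||\zeta_i|+\sigma^4|y_i^2|^2+8|\zeta_i-\E\zeta_i|^2+4\delta_0|\E\zeta_i|\big).
\end{align*}
Both $y_i$ and $\hat y_i$ have variance at most $C\sigma^2$. So $\E|\zeta_i-\E\zeta_i|^2\le C\sigma(\E|\zeta_i|^2)^{1/2}$. Taking expectations, and then the norm over patches,
\[
\|\E\cN(y)-\E\cN(\hat y)\|\le C\nu^2+4C_1\delta_0\|\E\zeta\| .
\]
By \eqref{eq:zeta} and the choice of $\delta_0$, $\|\E\zeta\|\le C\nu^2$. Thus $\|\E w-\sigma^2m\|\le C\nu^2$.

The same Taylor and patchwise estimates apply to the nonlinear parts of $r$ and $T$. Up to errors of norm $C\nu^2$, they give
\[
\E r=\sigma^2(\cA m+b-q),\qquad\E T=\sigma^2\big(\bX^\top(\cA m+b-q)+\E\,(Du^1)^\top r^1\big)=\sigma^2\bT .
\]
The last equality uses independence again. The stated bounds follow, since $\|\cdot\|_4\le\|\cdot\|$ and $\nu\le1$.

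\subsection{Proof of Lemma~\ref{lem:multi}}
Multiply a pair by a smooth function according to the product rule:
\[
\chi\phi=\big(\chi(\bar x_k)f_k,\ \chi(c_i)p_i+\bar f_i\nabla\chi(c_i)\big).
\]
At each dyadic scale $\ell$, cover $B_L$ by $O((L/\ell)^3)$ balls $Q$ of radius $\ell$, with $\ell$-separated centers in $B_L$. Choose a partition of unity $(\chi_Q)$ on a neighborhood of $B_{L+K}$, with $\chi_Q$ supported in the dilate $CQ$ and $|\nabla^j\chi_Q|\le C\ell^{-j}$ for $j\le2$. At the largest scale use a single ball.

Let $a_Q$ be the best affine approximation in $L^2(Q\cap B_L)$ to the function $F$ of Lemma~\ref{lem:rigid}(a). Put $\phi_\ell=\sum_Q\chi_Qa_Q$ and $\phi_{1/2}=\phi$. At the largest scale $\phi_\ell$ is affine. Let $\tilde\chi_Q$ be a cutoff at scale $\ell$ that equals one on a sufficiently large neighborhood of the support of $\chi_Q$. Telescoping and the two vanishing properties of $\cR$ give
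\begin{equation}\label{eq:tele}
\cR(\phi)=\sum_\ell\sum_Q\cR\big(\chi_Q(\phi_{\ell/2}-\phi_\ell),\ \tilde\chi_Q(\phi_{\ell/2}+\phi_\ell-2a_Q)\big).
\end{equation}

Suppose $\ell\ge2$. Each argument is a combination of boundedly many pairs $\chi(\chi_{Q'}(a_{Q'}-a_Q))$, where $\chi\in\{\chi_Q,\tilde\chi_Q\}$ and $Q'$ is a nearby ball of radius $\ell$ or $\ell/2$. So both arguments lie in a deterministic space $V_Q$ of bounded dimension. Put
\[
d_Q=\ell^{-2}\max_{Q'}\|a_{Q'}-a_Q\|_{L^2(Q)} .
\]
On each of the $O(\ell^3)$ patches involved, these pairs have vector part $O(d_Q\ell^{-1/2})$ and misfit $O(d_Q\ell^{-3/2})$. Their seminorm $\|h\|+\|p\|_6$ is therefore at most $Cd_Q$. Poincar\'e's inequality on the convex sets $CQ\cap B_L$ gives
\[
\sum_Qd_Q^2\le C\min\{\|\nabla^2F\|_{L^2}^2,\ \ell^{-2}\|\nabla F\|_{L^2}^2\}\le C\min\{\|h\|^2,\ \ell^{-2}(\|h\|^2+\|p\|^2)\}.
\]
For $\ell=1$, let $V_Q$ consist of all pairs supported within a bounded distance of $Q$, and let $d_Q$ be the largest nearby $H_i$. The seminorm bound and the final bound on $\sum d_Q^2$ then follow from Lemma~\ref{lem:rigid}(a).

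Let $\beta_Q$ be the norm of $\cR$ on $V_Q$ with respect to this seminorm, whose null vectors are affine. Expanding in a basis of $V_Q$ shows that $(\E\beta_Q^{12})^{1/12}\le C\lambda\ell^{1/2}$. Hence
\[
\E\max_Q\beta_Q\le C(L/\ell)^{3/12}\lambda\ell^{1/2}=C\lambda(\ell L)^{1/4}.
\]
The lemma follows from \eqref{eq:tele} with $\beta_\ell=C\max_Q\beta_Q$.

\subsection{Proof of Lemma~\ref{lem:bulk}}
The covariance of $w^1$ is $\cG$, and its cross-covariance with $\Xi$ is $\cG\cA^\top$. So $q_i$ is a fixed linear function of the diagonal block $\cG_{ii}$.

On the $k$-fold lattice, let $\W^\infty$ be the $\ell^2$-closure of the arrays $(Du,\theta)$ with $u$ and $\theta$ finitely supported. Korn's inequality on $\R^3$ makes $\cA$ coercive on this space, and so defines $\cG^\infty$. Let $q^{(k)}$ be the corresponding bias. The matrix $\bX_0^\top q^{(k)}$ commutes with all symmetries of the cube, so it has the form $18\alpha_kI$.

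\emph{Convergence.} We may assume that $\delta$ is large. Let $s$ be a unit array supported on patch $i$, and let $w^\infty=(Du,\theta)=\cG^\infty s$. The variable $\theta$ can be eliminated patch by patch. This leaves a translation-invariant system for $u$, whose Fourier symbol is smooth and comparable to $|\omega|^2I$ on $[-\pi,\pi]^3$. The transform of the right side is smooth and vanishes at zero. Hence the derivatives of order $j$ of the transform of $u$ are $O(|\omega|^{-1-j})$. The usual dyadic decomposition, as for lattice Green's functions \cite{EOS}, shows that $u=O(R^{-2})$ and $w^\infty=O(R^{-3})$ at distance $R$ from $c_i$.

Cutting off $u$ and $\theta$ gives an array $w'$, supported within distance $\delta/4$, with $\|w'-w^\infty\|\le C\delta^{-3/2}$. Near this support, any $w\in\W$ agrees with an element of $\W^\infty$ of norm at most $C\|w\|$. To see this, subtract the local mean of its node function, cut off, and use Poincar\'e's inequality. Therefore
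\[
|\ip{\cA w',\cA w}-\ip{s,w}|\le C\delta^{-3/2}\|w\|\qquad(w\in\W).
\]
Subtracting an infinitesimal rotation with entries $O(M^{-1/2})=O(\delta^{-3/2})$ puts $w'$ in $\W$. The result is within $C\delta^{-3/2}$ of $\cG s$. Hence $|\cG_{ii}-\cG_{ii}^\infty|\le C\delta^{-3/2}$, as required.

\emph{Comparison of the dilations.} Taking a trace in \eqref{eq:q} gives $54\alpha_k=\E\,j(\theta_i^1,\Xi_i)$, where
\[
j(\theta,\Xi)=\tfrac12|\Xi|^2-\tfrac12|\bX_0\theta+\Xi|^2 .
\]
Define $\alpha_0$ by $54\alpha_0=\E\max_\theta j(\theta,\Xi_i)$, with $\theta$ skew. On the one-fold lattice, $\theta_i^1$ differs from the unique maximizer by $\frac1{18}\skw(\bX_0^\top(Du^1)_i)$. This is a nonzero linear function on $\W^\infty$, so it has positive variance. Hence $\alpha_1<\alpha_0$.

On the two-fold lattice, write the variables of the two copies as $\theta_\pm=(\theta'\pm\theta'')/\sqrt2$ and $\Xi_\pm=(\Xi'\pm\Xi'')/\sqrt2$. Their contribution to the linearized objective is
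\[
|\sqrt2\,(Du)_i-\bX_0\theta'-\Xi'|^2+|\bX_0\theta''+\Xi''|^2 .
\]
So $\theta'$ is the one-fold solution for $\Xi'$, while $\theta''$ maximizes $j(\cdot,\Xi'')$. Since $j$ is a quadratic form, $2\alpha_2=\alpha_1+\alpha_0>2\alpha_1$.

\subsection{Proof of Lemma~\ref{lem:surface}}
\emph{Step 1: reduction to a surface source.} Let $\delta_i=1+L-|c_i|$. By Lemma~\ref{lem:bulk},
\[
q_i=\alpha_1\bX_0+q^\circ+s_i,\qquad\bX_0^\top q^\circ=0,\qquad|s_i|\le C\delta_i^{-3/2}.
\]
Write $m'=m-(\alpha_1\bX,0)=(Du,\theta)$. For every $w=(Dv,\vartheta)$, whether or not $\sum\vartheta_i=0$, \eqref{eq:T} gives $\ip{\cA m',\cA w}=\ip{q^\circ+s,\cA w}$.

The number $\ip{q^\circ,(\cA w)_i}=\ip{q^\circ,(Dv)_i}$ is a fixed combination of edge differences of $v$. Its coefficients sum to zero in each direction, because $\bX_0^\top q^\circ=0$. On summing over $i$, only edges near the surface remain. Hence
\begin{equation}\label{eq:source}
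\ip{\cA m',\cA w}=\ip{s',w}\quad\text{for all }w,\qquad|s_i'|\le C\delta_i^{-3/2}.
\end{equation}
Since $\|s\|+\|s'\|\le CL$, we get $\|m'\|\le CL$. Also $\bT_i=\bX_0^\top(\cA m'-s)_i$, so $\|\bT\|\le CL$.

\emph{Step 2: comparison with the continuum.} Let $\Sigma$ be a compactly supported matrix field with $\|\nabla\Sigma\|_{L^{3/2}(\R^3)}\le1$. Let $\Sigma_i$ be its average over the unit cube centered at $c_i$. The Sobolev trace inequality gives $\|\Sigma\|_{L^2(\partial B_R)}\le C$ for every $R$, and so $\|\Sigma\|_{L^1(\partial B_R)}\le CR$. Summing over spherical shells,
\begin{equation}\label{eq:shell}
\sum_i\delta_i^{-3/2}\int_{B(c_i,3)}|\Sigma|\le CL .
\end{equation}
Let $\tilde u$ be the trilinear interpolant of $u$. We claim that
\begin{equation}\label{eq:cons}
\Big|\sum_i\ip{(Du)_i,\bX_0\Sigma_i}-18\int_{B_L}\ip{\nabla\tilde u,\Sigma}\Big|\le C\|Du\|\le CL .
\end{equation}
Both terms are combinations of edge differences of $u$. For an interior edge in direction $a$, both coefficients are $18$ times a local average of row $a$ of $\Sigma$. Their difference is bounded by a local $L^{3/2}$ norm of $\nabla\Sigma$. These local norms are bounded in $\ell^{3/2}$, hence in $\ell^2$. For the edges near the surface, the trace inequality bounds both sets of coefficients in $\ell^2$. This proves \eqref{eq:cons}.

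Now let $v$ be a compactly supported vector field with $\|\nabla^2v\|_{L^{3/2}}\le1$. Let $v^\flat$ be its cube averages at the nodes, and put $w=(Dv^\flat,\skw(\nabla v)_i)$. The same local estimate gives $\|\cA w-\bX\sym\nabla v\|\le C$. Test \eqref{eq:source} with $w$, and bound its right side by \eqref{eq:shell}. Since $\bX_0\theta_i$ is orthogonal to $\bX_0\Sigma_i$ for symmetric $\Sigma_i$, \eqref{eq:cons} yields
\begin{equation}\label{eq:veryweak}
\Big|\int_{B_L}\ip{\nabla\tilde u,\sym\nabla v}\Big|\le CL .
\end{equation}

We use the $W^{2,3/2}$ estimate for the traction problem of linear elasticity on a ball \cite{ADN}. After scaling and extension, it reads as follows. Let $\Sigma$ be symmetric and compactly supported, and let $g\in L^{3/2}(B_L)$ be orthogonal to the infinitesimal rigid motions. Then there is a compactly supported $v$ with
\[
\|\nabla^2v\|_{L^{3/2}}\le C(\|\nabla\Sigma\|_{L^{3/2}}+\|g\|_{L^{3/2}})
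\]
such that $\int_{B_L}\ip{\sym\nabla v-\Sigma,\nabla v'}=\int_{B_L}g\cdot v'$ for all Lipschitz $v'$. Taking $v'=\tilde u$ and using \eqref{eq:veryweak},
\begin{equation}\label{eq:dualbound}
\Big|\int_{B_L}\ip{\nabla\tilde u,\Sigma}+\int_{B_L}g\cdot\tilde u\Big|\le CL\big(\|\nabla\Sigma\|_{L^{3/2}}+\|g\|_{L^{3/2}}\big).
\end{equation}

\emph{Step 3: the critical value.} Take a pair with $\sum p_i=0$ and $\|h\|=1$. By Lemma~\ref{lem:rigid}, $\|p\|_\infty\le C$, and $\nabla F$ has a compactly supported extension $\tilde p$ with $\|\nabla\tilde p\|_{L^2}+\|\tilde p\|_{L^6}\le C$. The field $\Sigma=\tilde p\tilde p^\top$ satisfies $\|\nabla\Sigma\|_{L^{3/2}}\le C$. Poincar\'e's inequality on the unit cubes gives $\sum_i|\Sigma_i-p_ip_i^\top|^2\le C$. Using Step 1, \eqref{eq:shell}, \eqref{eq:cons} and \eqref{eq:dualbound} in turn,
\[
p^\top\bT p=\sum_i\ip{(Du)_i,\bX_0\Sigma_i}+O(L)=18\int_{B_L}\ip{\nabla\tilde u,\Sigma}+O(L)=O(L).
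\]
Hence $\sigma_*\ge cL^{-1/2}$.

\emph{Step 4: the $\ell^4$ bound.} Subtract from $\tilde u$ its $L^2(B_L)$ projection onto the infinitesimal rigid motions, and adjust $u$ and $\theta$ accordingly. This changes each entry of $m'$ by $O(L^{-3/2}\|Du\|)=O(L^{-1/2})$. It preserves \eqref{eq:source} and the bound $\|m'\|\le CL$. By duality, \eqref{eq:dualbound} gives $\|\tilde u\|_{L^3(B_L)}\le CL$. Hence $\|u\|_3\le C\|\tilde u\|_{L^3(B_L)}+C\|Du\|\le CL$.

Let $Q$ be a ball of radius $\ell=\sqrt L$. Let $\chi$ be a cutoff that equals one on $2Q$, vanishes outside $3Q$, and has gradient $O(1/\ell)$. Put $w^\chi=(D(\chi u),\chi\theta)$ and
\[
\Delta_Q=\|s'\|_{\ell^2(4Q)}+\ell^{-1}\|u\|_{\ell^2(4Q)}.
\]
The $\theta$-component of \eqref{eq:source} gives $|m'_i|\le C(|s_i'|+\max_{k\in P_i}|u_k|)$. Moreover,
\[
|w_i^{\chi^2}-\chi(c_i)^2m_i'|\le C\ell^{-1}(\chi(c_i)+\ell^{-1})\max_{k\in P_i}|u_k| .
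\]
Testing \eqref{eq:source} with $w^{\chi^2}$ therefore yields
\[
\|\chi\cA m'\|^2\le C\Delta_Q(\|\chi m'\|+\Delta_Q).
\]
Lemma~\ref{lem:rigid}(c) gives $\|w^\chi\|\le C\|\cA w^\chi\|$, because the mean of $\chi\theta$ contributes only $C(\ell/L)^{3/2}\|w^\chi\|$. Thus $\|\chi m'\|\le C\|\chi\cA m'\|+C\Delta_Q$. Combining the two estimates gives $\|m'\|_{\ell^2(Q)}\le C\Delta_Q$.

Cover $B_L$ by such balls with bounded overlap. We have $\|s'\|_{\ell^2(4Q)}\le C\ell$ and $\|u\|_{\ell^2(4Q)}\le C\ell^{1/2}\|u\|_{\ell^3(4Q)}$. Therefore
\[
\|m'\|_4^4\le C\sum_Q\Delta_Q^4\le C\big(\ell^2\|s'\|^2+\ell^{-2}\|u\|_3^4\big)\le CL^3 .
\]
Since $m-m'$ has bounded entries, $\|m\|_4\le CL^{3/4}$.

\end{document}
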